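# Worst-case between-cluster dispersion of log-concave data with a given covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gap statistic judges a clustering against a single-component reference distribution. We determine, up to absolute constants, the largest and smallest expected reduction in the sum of squares that optimal k-means achieves on a log-concave sample with a given covariance matrix. The formulas hold for every dimension and covariance, every number of clusters $k\ge2$ and every sample size $n\ge k$. The uniform principal component box with matching variances attains the *smallest* order. It can fall short of the largest by a factor of order $\log p$ in dimension $p$, and by no more. For populations and $k=2$ this box is exactly least favorable. However, for $p\ge4$ and any nonsingular covariance, no log-concave reference with that covariance is exactly least favorable for all $k$.

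## 1 Introduction

Splitting data into $k$ groups lowers the within-cluster sum of squares $W_k$ whether or not there are clusters. The Gap statistic of Tibshirani, Walther & Hastie (2001) allows for this by comparison with a reference distribution, under the null hypothesis that the data are log-concave. Ideally the reference is *least favorable*, meaning that no null distribution shows a greater reduction.

Those authors proved that the uniform distribution is least favorable on the line, and that in higher dimensions only a degenerate distribution can be. They therefore proposed a uniform box aligned with the principal components. This leaves open how much protection the principal components can give. Once the covariance is fixed, how clustered can a log-concave sample look?

We answer this question up to absolute constants (Theorem 1). We also show that in dimension at least four, fixing a nonsingular covariance does not restore an exactly least favorable reference (Theorem 2). Section 2 gives the notation, section 3 the results and section 4 some examples. Earlier work is discussed in section 5, and the proofs are in section 7.

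## 2 The between-cluster dispersion

Let $\mathcal S^p_\Sigma$ be the set of log-concave distributions on $\mathbf R^p$ with mean zero and covariance $\Sigma\ne0$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Sigma$, with $\lambda_j=0$ for $j>p$.

For $n$ independent copies of $X$, let $W_k$ be the smallest within-cluster sum of squared Euclidean distances to the cluster means, over partitions into at most $k$ groups. Its population version is $\mathrm{MSE}_X(k)=\min_{\#A\le k}E\min_{a\in A}|X-a|^2$. We study
$$\Delta_X(n,k)=E(W_1-W_k),\qquad B_X(k)=\mathrm{MSE}_X(1)-\mathrm{MSE}_X(k).$$
For a reference $X^*\in\mathcal S^p_\Sigma$, the population Gap curve is
$$g(k)=\log\frac{\operatorname{tr}\Sigma-B_{X^*}(k)}{\operatorname{tr}\Sigma-B_X(k)}.\tag{1}$$
The reference is least favorable at $k$ if $g(k)\le0$ for all $X\in\mathcal S^p_\Sigma$.

Let $X^{\rm box}\in\mathcal S^p_\Sigma$ have independent uniform principal components. This is the principal component box, with its sides set by the variances instead of the observed ranges. Let $X^{\exp}\in\mathcal S^p_\Sigma$ have independent centered exponential principal components.

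The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

## 3 The reference distribution

Put $r=\lfloor\log_2k\rfloor$ and
$$S=\sum_{j\le r}\lambda_j,\qquad T=r\,\max_{j>r}\ \lambda_j\min\{r,\ \log(ej/r)\}.\tag{2}$$
These correspond to two ways of spending the $r$ bits in a cluster label. One can record the signs of the first $r$ principal components. Or one can arrange many components in groups and record which is largest in each group. Our main result says that no log-concave distribution allows anything substantially better.

**Theorem 1** *For all $p$, $\Sigma$ and $n\ge k\ge2$,*
$$\sup_{X\in\mathcal S^p_\Sigma}\Delta_X(n,k)\ \asymp\ \Delta_{X^{\exp}}(n,k)\ \asymp\ k\operatorname{tr}\Sigma+n(S+T),\tag{3}$$
$$\inf_{X\in\mathcal S^p_\Sigma}\Delta_X(n,k)\ \asymp\ \Delta_{X^{\rm box}}(n,k)\ \asymp\ k\operatorname{tr}\Sigma+nS.\tag{4}$$
*The same statements hold for $B_X(k)$, with right-hand sides $S+T$ and $S$. The normal distribution may replace the box.*

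Thus the worst-case factor by which the box understates the null reduction is of order
$$1+\frac{nT}{k\operatorname{tr}\Sigma+nS}.\tag{5}$$
If $p\le r$ then $T=0$, and otherwise $T\le S\min\{r,\log(ep/r)\}$, with equality for $\Sigma=I$. So the supremum of (5) over $n$ and $\Sigma$ is of order $\min\{\log k,\ \log(e+p/\log k)\}$. For $p\ge2$ this is at most of order $\log p$, which is reached at $k=p$.

One might hope that a better reference would remove the constants.

**Theorem 2** *Let $\Sigma$ be nonsingular.*

*(a) Every $X\in\mathcal S^p_\Sigma$ has $B_X(2)\le3\lambda_1/4$. Equality holds if and only if, for some unit eigenvector $v$ belonging to $\lambda_1$, the variable $\langle X,v\rangle$ is uniform and independent of the projection of $X$ on $v^\perp$. In particular the box is least favorable at $k=2$.*

*(b) Let $p\ge4$. If $X^*\in\mathcal S^p_\Sigma$ is least favorable at $k=2$, then some $X\in\mathcal S^p_\Sigma$ has*
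$$\lim_{k\to\infty}g(k)=\frac2p\log\frac{\sqrt{12}}{(1+2/p)^{1+p/2}}>0.$$
*Hence no member of $\mathcal S^p_\Sigma$ is least favorable for all $k$.*

With the box as reference, the population rule that stops at the first $k$ with $g(k)\ge g(k+1)$ therefore returns one cluster under every null with that covariance. Maximizing $g$ has no such guarantee.

The upper bound in (3) rests on the following maximal inequality. Here *isotropic* means mean zero and identity covariance, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Theorem 3** *Let $R\ge1$, and let $F=F_0\oplus\cdots\oplus F_L$ be an orthogonal decomposition of a Euclidean space with*
$$\dim(F_0\oplus\cdots\oplus F_l)\le R\exp(2^l)\quad\text{for all } l.$$
*Let $\mathcal M$ be a family of at most $e^R$ linear maps. Suppose each $M\in\mathcal M$ maps every $F_l$ into itself with operator norm at most $2^{-l/2}$, and has $\|M\|_{HS}^2\le h$. Then every isotropic log-concave $Z$ in $F$ satisfies*
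$$E\max_{M\in\mathcal M}|MZ|^2\le C(h+R).$$

## 4 Examples

*Equal eigenvalues.* Let $\Sigma=I$ and $k\le p$. The expected reduction is of order $kp+n\log k$ for the box and $kp+n\log^2k$ in the worst case. For $n\le kp/\log^2k$, all nulls give the same order. For $n\ge kp/\log k$, the box is short by the full factor $\log k$.

For populations, (1) and Theorem 1 give, with the box as reference,
$$\sup_{X\in\mathcal S^p_I}g(k)\asymp\frac rp\min\{r,\log(p/r)\}\qquad(C\le r\le cp).$$

*Power laws.* If $\lambda_j=j^{-a}$ for $j\le p$, with $a>0$, then $T\le S\max(1,1/a)$. The box is within a factor depending only on $a$ of the worst case, for all $n,p,k$.

*Logarithmic decay.* If $\lambda_j=1/\log(ej)$ for $j\le p$, and $p>r^2$, then $S\asymp r/\log(er)$ and $T\asymp r$. The population discrepancy grows like $\log\log k$.

## 5 Other approaches

Covariance-matched references were used for cluster testing by Liu et al. (2008), with a normal null, and by Helgeson & Bair (2016), with a unimodal one. Marsiglietti & Kostina (2018) bound the rate-distortion function of log-concave sources.

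The closest earlier estimates that we know come from convex geometry. Exponential tail bounds give $B_X(k)\le C\lambda_1\log^2k$, and Adamczak et al. (2010) prove the corresponding subset-sum bound for isotropic samples. The Gaussian comparison of Eldan & Lehec (2014), together with the third moment bound of Letwin (2026), gives $B_X(k)\le C\lambda_1\log k\log(ep)$.

For the last example of section 4 with large $p$, these yield order $r^2$, or $r\log r$ after grouping the eigenvalues dyadically. The true order is $r$. Applied to the whole data matrix, Gaussian comparison costs a factor $\log(np)$. Theorem 3 removes both losses: it measures dimension relative to $R$, and its bound does not grow with the number of blocks.

Our proof uses the stochastic localization of Eldan (2013), with a control matrix as in Lee & Vempala (2017). Using this process to bound norms is due to Eldan & Lehec. Trace exponentials are a standard tool for it (see Paouris & Pathak 2026), and Guan (2024) controlled the number of large covariance eigenvalues along it. Our additions are to stop localizing different blocks at different times, and to delete directions whose variance becomes large. The deletions resemble the freezing of constraints in Lovett & Meka (2015).

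## 6 Discussion

The adequacy of the principal component box depends on the spectrum through (5). Mild decay of the eigenvalues makes it right up to a constant, while a long flat stretch allows a logarithmic error.

Our constants are too large for direct calibration of a test, and we have treated $\Sigma$ as known. Theorem 1 concerns $W_1-W_k$, so it says little about $\log W_k$ once most of the variance has been explained. We have not settled Theorem 2(b) for $p=2,3$.

## 7 Proofs

We use the following known results.

**(A)** For isotropic log-concave $Z$ and a unit vector $u$, $\|E\langle Z,u\rangle ZZ^T\|_{HS}^2\le8$ (Letwin 2026, proof of Theorem 1.1). By a linear change of variables, the bound is $64$ for a centered log-concave vector with covariance at most $2I$.

**(B)** Let $\zeta$ have density $e^{-|z|^2/2}$ times a log-concave function. Then $\operatorname{Var}f(\zeta)\le E|\nabla f(\zeta)|^2$. For 1-Lipschitz $f$, also $P\{f(\zeta)>Ef(\zeta)+u\}\le e^{-u^2/2}$ (see Bakry et al. 2014).

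**(C)** Let $Z_1,\dots,Z_n$ be independent copies of an isotropic log-concave vector. If $f(Z_1,\dots,Z_n)$ satisfies $\sum_i|\nabla_if|^2\le a^2$ and $\max_i|\nabla_if|\le b$, then
$$P(f>Ef+u)\le\exp\{-c\min(u^2/a^2,\ u/b)\}.$$
Bobkov & Ledoux (1997) prove this with $c$ depending only on the Poincaré constant of $Z_1$. That constant is absolutely bounded by Theorem 1.1 of Bizeul, Klartag & Lehec (2026).

We also need a standard estimate (compare Hsu et al. 2012). Suppose $Ee^{\langle y,U\rangle}\le e^{|y|^2/2}$ for all $y$, and $\|M\|_{op}\le1$. With $G$ an independent standard normal vector,
$$Ee^{|MU|^2/4}=Ee^{\langle M^TG,U\rangle/\sqrt2}\le Ee^{|M^TG|^2/4}\le e^{\|M\|_{HS}^2/2}.$$
For at most $e^R$ such maps, each with $\|M\|^2_{HS}\le h$, Jensen's inequality then gives
$$E\max_M|MU|^2\le2h+4R.\tag{6}$$

**Proof of Theorem 3:** We may assume that the law $\mu$ of $Z$ has compact support. The general case follows by conditioning on a large ball, restoring isotropy and passing to the limit.

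*Step 1: the process.* Let $w_t$ be a Brownian motion in $F$, and let $P_t$ be an adapted orthogonal projection that changes at a bounded number of stopping times. Define probability measures
$$\mu_t(dx)\propto\exp\{\langle\theta_t,x\rangle-\tfrac12\langle K_tx,x\rangle\}\,\mu(dx),$$
with mean $a_t$ and covariance $A_t$, where
$$K_t=\int_0^tP_s\,ds,\qquad d\theta_t=P_ta_t\,dt+P_t\,dw_t,\qquad\theta_0=0.$$
Between changes of $P_t$ the coefficients are Lipschitz, so the process is well defined. Each $\mu_t$ is log-concave. For bounded $\varphi$, Itô's formula gives
$$d\int\varphi\,d\mu_t=\Big\langle P_t\int\varphi(x)(x-a_t)\,d\mu_t,\ dw_t\Big\rangle.\tag{7}$$
In particular $da_t=A_tP_t\,dw_t$ and
$$dA_t=\int(x-a_t)(x-a_t)^T\langle x-a_t,P_t\,dw_t\rangle\,d\mu_t-A_tP_tA_t\,dt.\tag{8}$$

Set $t_l=2^{-l-8}$. Stage $L$ is the time interval $[0,t_L]$, and stage $l<L$ is $(t_{l+1},t_l]$. We maintain subspaces $V_l\subset F_l$, initially equal to $F_l$. During stage $l$, let $P_t$ project on the *active space* $V_0\oplus\cdots\oplus V_l$. This space changes in two ways.

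- *Deletion.* Suppose the largest eigenvalue of the compression of $A_t$ to the active space reaches 2, with eigenspace $N$. Replace each active $V_i$ by $V_i\cap N^\perp$. The largest eigenvalue is then below 2, and at most $(l+1)\dim N$ dimensions have been lost.
- *Retirement.* At time $t_l$, after any deletion at that time, $V_l$ leaves the active space. Let $Q_l$ be the projection on it at that moment.

There are at most $\dim F$ deletions, and at all times
$$\|P_tA_tP_t\|_{op}\le2.\tag{9}$$

*Step 2: few dimensions are deleted.* Let $N_l$ be the sum of $\dim N$ over the deletions in stage $l$. Fix $l$ and put $\beta=2^{l+2}$. For $0\le t\le t_l$, let $\bar A_t$ be the compression of $A_t$ to $V_0\oplus\cdots\oplus V_l$, and set
$$\Phi_t=\operatorname{tr}\exp\{\beta(\bar A_t-2I)\}.$$

Between changes, (8) shows that $\bar A_t$ has negative semidefinite drift. Its martingale part is $\sum_iH_i\,dw^i_t$, with $i$ indexing an orthonormal basis of the active space. Let $y=P_t(x-a_t)$. For a unit vector $u\in V_0\oplus\cdots\oplus V_l$, (A) and (9) give
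$$\sum_i|H_iu|^2\le\Big\|\int\langle y,u\rangle yy^T\,d\mu_t\Big\|_{HS}^2\le64.$$
The second derivative of $\operatorname{tr}e^{A}$ in a symmetric direction $H$ is at most $\operatorname{tr}(e^AH^2)$, because $(e^a-e^b)/(a-b)\le(e^a+e^b)/2$. So the drift of $\Phi_t$ is at most $32\beta^2\Phi_t$.

By eigenvalue interlacing, no deletion increases $\Phi_t$. A deletion in stage $l$ lowers it by at least $\dim N$. Taking expectations of $e^{-32\beta^2t}\Phi_t\ge0$, we obtain
$$EN_l\le e^{32\beta^2t_l}\Phi_0\le R\exp(2^{l+1}+2^l-2^{l+2})=R\exp(-2^l).$$
The expected total number of deleted dimensions is thus at most
$$R\sum_{l\ge0}(l+1)\exp(-2^l)\le R.\tag{10}$$

*Step 3: a decomposition.* Given the path up to time $t_0$, draw $Z$ from $\mu_{t_0}$. By (7), $Z$ has law $\mu$, and its conditional law at any stopping time $\tau\le t_0$ is $\mu_\tau$.

The process $P_t(Z-a_t)$ starts at $Z$ and is zero after the last retirement. Adding up its changes gives $Z=U+Y+Y'$, where
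$$U=\int_0^{t_0}P_tA_tP_t\,dw_t,\qquad Y=\sum_lQ_l(Z-a_{t_l}),\qquad Y'=\sum_\tau D_\tau(Z-a_\tau).$$
Here $\tau$ runs over the deletion times, and $D_\tau$ projects on the subspace removed at $\tau$.

The removed subspaces are mutually orthogonal. By (9) and (10),
$$E\max_M|MY'|^2\le E|Y'|^2=E\sum_\tau\operatorname{tr}(D_\tau A_\tau D_\tau)\le2R.$$
The quadratic variation of $U$ is at most $4t_0I\le I$, so (6) applies to $U$. It remains to treat $Y$.

*Step 4: the retired blocks.* Fix $M\in\mathcal M$ and define
$$\varphi_t(x)=\sum_{l:\,t_l\le t}|MQ_l(x-a_{t_l})|^2+2\sum_{l:\,t_l>t}\|M|_{F_l}\|_{HS}^2,\qquad\xi_t=\int\varphi_t\,d\mu_t.$$
Then $\xi_0\le2h$. Since $M$ preserves the blocks, $\varphi_{t_0}(Z)=|MY|^2$. The jump of $\xi_t$ at $t_l$ is nonpositive, because $Q_lA_{t_l}Q_l\le2Q_l$. Between these times $\xi_t$ is a continuous martingale, and (7), (9) and Cauchy–Schwarz give
$$d[\xi]_t\le2\operatorname{Var}_{\mu_t}(\varphi_t)\,dt.$$

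Now $K_t\ge\sum_{t_l\le t}t_lQ_l$. By Prékopa's theorem on marginals, the vector $\zeta=\sum_{t_l\le t}t_l^{1/2}Q_lx$ satisfies the hypothesis of (B) under $\mu_t$, on the sum of the retired spaces. As a function of $\zeta$, $\varphi_t^{1/2}$ has Lipschitz constant at most $\max_l(2^{-l}/t_l)^{1/2}=16$. Hence $\operatorname{Var}_{\mu_t}(\varphi_t)\le2^{10}\xi_t$, and
$$d[\xi]_t\le2^{11}\xi_t\,dt.$$
By Itô's formula, $\exp\{\xi_t/(1+2^{10}t)\}$ is a supermartingale. Therefore $E\exp(\xi_{t_0}/5)\le e^{2h}$.

Under $\mu_{t_0}$, the tail bound in (B) gives $\varphi_{t_0}^{1/2}\le\xi_{t_0}^{1/2}+16s$, where $s\ge0$ and $P(s>u)\le e^{-u^2/2}$. Thus $\varphi_{t_0}\le2\xi_{t_0}+2^9s^2$, and the conditional expectation of $e^{s^2/4}$ is at most 2. It follows that
$$E\exp(2^{-11}|MY|^2)\le2E\exp(2^{-10}\xi_{t_0})\le2e^{2h}.$$
Summing over $\mathcal M$ and using Jensen's inequality gives $E\max_M|MY|^2\le2^{11}(R+\log2+2h)$. □

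**Proof of Theorem 1:** Discard the zero eigenvalues and write $X=\Sigma^{1/2}Z$ in principal coordinates, with $Z$ isotropic. Note that $\log k\le2r$.

*Upper bounds.* Let $Z^{(j)}\in\mathbf R^n$ be the $j$th column of the standardized data matrix. For a partition $\Pi$ of the observations into at most $k$ groups, let $G_\Pi$ replace each entry of a column by its group mean. This is an orthogonal projection of rank at most $k$, and
$$W_1-W_k\le\max_\Pi\sum_j\lambda_j|G_\Pi Z^{(j)}|^2.\tag{11}$$
There are at most $k^n\le e^R$ partitions, where $R=2nr$. The map that acts on column $j$ by $\lambda_j^{1/2}G_\Pi$ has squared Hilbert–Schmidt norm at most $k\operatorname{tr}\Sigma$.

The columns $j\le r$ contribute at most $nS$ to the expectation of (11).

For the box and the normal distribution, the remaining columns satisfy the hypothesis of (6). For the box this follows from $\sinh(\sqrt3y)/(\sqrt3y)\le e^{y^2/2}$. After rescaling, (6) bounds their contribution by
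$$2k\operatorname{tr}\Sigma+8nr\lambda_{r+1}\le2k\operatorname{tr}\Sigma+8nS.$$
This proves the upper bound in (4).

For general $X$, put $\ell_j=\log(ej/r)$ and split the columns $j>r$ into two sets.

First take those with $\ell_j\le r$. Assign column $j$ to $F_l$ when $2^{l-1}<\ell_j\le2^l$. Then $\dim(F_0\oplus\cdots\oplus F_l)\le nr\exp(2^l)$. For a column in $F_l$, (2) gives
$$\lambda_j\le\frac{T}{r\ell_j}\le\frac{2T}{r}\,2^{-l}.$$
These columns together form an isotropic log-concave vector. Apply Theorem 3 to the maps divided by $(2T/r)^{1/2}$. Their contribution is at most $C(k\operatorname{tr}\Sigma+nT)$.

The columns with $\ell_j>r$ have $\lambda_j\le\lambda:=T/r^2$. Let $X_i'$ be the restriction of observation $i$ to them. For a set $J$ of $s$ observations put $f_J=s^{-1/2}|\sum_{i\in J}X_i'|$. Then $Ef_J\le(\operatorname{tr}\Sigma)^{1/2}$, and (C) applies with $a^2=\lambda$ and $b^2=\lambda/s$. So for a large enough $C$ and every $u\ge1$,
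$$P\big\{f_J>(\operatorname{tr}\Sigma)^{1/2}+Cu(\lambda s)^{1/2}\log(en/s)\big\}\le(en/s)^{-2us}.$$
There are at most $(en/s)^s$ sets of size $s$. These probabilities therefore sum over all $J$ to at most $\sum_{s\ge1}e^{-us}\le2e^{-u}$. Hence there is a random variable $\eta$ with $E\eta\le C$ such that, for all $J$ at once,
$$f_J^2\le2\operatorname{tr}\Sigma+\eta\lambda s\log^2(en/s).$$
The contribution of these columns for a partition $\Pi$ is $\sum_{J\in\Pi}f_J^2$. Since $x\log^2(e/x)$ is concave on $[0,1]$, this is at most $2k\operatorname{tr}\Sigma+\eta\lambda n\log^2(ek)$. Its expectation is at most $C(k\operatorname{tr}\Sigma+nT)$, which proves the upper bound in (3).

*Samples and populations.* We have $EW_1=(n-1)\operatorname{tr}\Sigma$. A fixed partition into $k$ nonempty groups shows $EW_k\le(n-k)\operatorname{tr}\Sigma$. The optimal population centers show $EW_k\le n\,\mathrm{MSE}_X(k)$. So $\Delta_X(n,k)$ is at least $(k-1)\operatorname{tr}\Sigma$ and at least $nB_X(k)-\operatorname{tr}\Sigma$. Together these give
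$$4\Delta_X(n,k)\ge k\operatorname{tr}\Sigma+nB_X(k).\tag{12}$$
Letting $n\to\infty$ yields the upper bounds for $B_X(k)$. By (12), the lower bounds need only be proved for $B_X(k)$.

*Lower bounds.* Any label $I$ with at most $k$ values satisfies $B_X(k)\ge E|E(X\mid I)|^2$.

Let $I$ record the signs of the first $\min(r,p)$ coordinates $Z_j$ of $Z$. For each of them $E\{E(Z_j\mid I)^2\}\ge(E|Z_j|)^2$. A univariate log-concave density with variance 1 is bounded by 1 (Lovász & Vempala 2007, Lemma 5.5), so $E|Z_j|\ge1/4$. Thus
$$B_X(k)\ge S/16\qquad\text{for all }X\in\mathcal S^p_\Sigma.\tag{13}$$

Now let $X=X^{\exp}$. Fix $r<j\le p$ and put $a=\min(r,\ell_j)$. If $a\le4$, then (13) gives $B_X(k)\ge ra\lambda_j/64$.

If $a>4$, set $b=\lfloor a\rfloor-1$, $m=2^b$ and $q=\lfloor r/b\rfloor$. Then $b\ge\max(3,a/2)$, $m\le j/r$ and $r/(2b)\le q\le r$. Form $q$ disjoint groups of size $m$ among the first $j$ coordinates of $Z$. Let $I$ record the position of the maximum in each group, so that $I$ has $m^q\le k$ values. Given $I$, each recorded coordinate has mean
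$$\sum_{i=1}^m\frac1i-1\ge\log m-\frac12\ge\frac b2.$$
So $B_X(k)\ge\lambda_jqb^2/4\ge ra\lambda_j/16$.

Maximizing over $j$ gives $B_{X^{\exp}}(k)\ge T/64$. With (13), this completes the proof. □

**Proof of Theorem 2:** We use the case $k=2$ of Theorem 1 of Tibshirani et al. (2001): every univariate log-concave $Y$ satisfies
$$\mathrm{MSE}_Y(2)\ge\tfrac14\operatorname{Var}Y.\tag{14}$$
We first show that a nondegenerate $Y$ attaining equality is uniform.

Rescale so that the optimal centers are $\pm1$. They are the conditional means of $Y$ on the two sides of 0. Put $m=EY\in(-1,1)$ and
$$\psi(x)=(|x|-1)^2-(x-m)^2/4.$$
Then $E\psi(Y)=0$, while (14) gives $E\psi(Y')\ge-(EY'-m)^2/4$ for every log-concave $Y'$.

Suppose the support extends beyond some $x_0>2-m$. On $[x_0,\infty)$ we have $\psi(x)\ge\kappa(x-m)^2$ for some $\kappa>0$. Take $s\ge x_0$ with $\epsilon=P(Y>s)>0$, and put $D=E\{(Y-m)^2;Y>s\}$. If $Y'$ is $Y$ conditioned on $Y\le s$, then
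$$E\psi(Y')\le-\frac{\kappa D}{1-\epsilon},\qquad(EY'-m)^2\le\frac{\epsilon D}{(1-\epsilon)^2}.$$
For small $\epsilon$ this is a contradiction. The same argument applies on the left, so the support lies in $[-2-m,\,2-m]$. Write the support as $[-b',b]$, so that $b+b'\le4$.

Let $f$ be the density, and let $-\theta$ be a supergradient of $\log f$ at 0. By reflection we may take $\theta\ge0$. Both $f(x)e^{\theta x}$ and $f(-x)e^{-\theta x}$ are nonincreasing for $x>0$. Let $\rho(t)$ be the mean of the density proportional to $e^{tx}$ on $[0,1]$. The likelihood ratio ordering gives
$$1\le b\,\rho(-\theta b),\qquad1\le b'\rho(\theta b').\tag{15}$$
For $t>0$ we have
$$\rho(t)\le\frac12+\frac t{12},\qquad\rho(-t)\le\frac1{2+t/3}.$$
The first bound is $\coth x-1/x\le x/3$. For the second, under the density proportional to $e^{-tx}$ we have $Ex^2\le\frac23Ex$. Integration by parts then gives $1-2Ex=tE\{x(1-x)\}\ge tEx/3$.

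If $\theta>0$, the first part of (15) gives $b\ge2+\theta b/3>2+2\theta/3$. Then $b'<2$, and the second part gives $b'\ge2-2\theta/3$. This contradicts $b+b'\le4$. So $\theta=0$, and (15) forces $b=b'=2$. A nonincreasing density on $[0,2]$ with mean 1 is constant, and $f$ is continuous at 0. Hence $Y$ is uniform.

(a) An optimal two-cell partition for $X$ is cut by a hyperplane normal to the line through its two centroids. Let $v$ be the unit direction of that line, and put $Y=\langle X,v\rangle$. By (14),
$$B_X(2)\le B_Y(2)\le\tfrac34\operatorname{Var}Y\le\tfrac34\lambda_1.$$
Equality forces $v$ to be an eigenvector for $\lambda_1$ and $Y$ to be uniform.

The sections of the density normal to $v$ then have equal integrals, so they give equality in the Prékopa–Leindler inequality. By Dubuc (1977), they are translates of one another, with shift affine in $Y$. The slope of the shift is zero, because $Y$ is uncorrelated with the projection of $X$ on $v^\perp$. This proves independence. Conversely, cutting a uniform component of variance $\lambda_1$ at its midpoint gives the reduction $3\lambda_1/4$.

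(b) By (a), $X^*$ has an independent uniform component with standard deviation $\sigma=\lambda_1^{1/2}$. Replace it by an independent centered exponential variable with the same variance, to obtain $X\in\mathcal S^p_\Sigma$.

Put $\alpha=p/(p+2)$. For a log-concave density $f$ on $\mathbf R^p$, Zador's theorem (Graf & Luschgy 2000, Theorem 6.2) states that
$$k^{2/p}\,\mathrm{MSE}(k)\to q_p\Big(\int f^\alpha\Big)^{1/\alpha},$$
where $q_p>0$ depends only on $p$. The integral factors over independent components. The uniform factor is $(\sqrt{12}\,\sigma)^{1-\alpha}$ and the exponential factor is $\sigma^{1-\alpha}/\alpha$. Their ratio gives the stated limit. It is positive because $(1+2/p)^{1+p/2}$ decreases in $p$ and equals $27/8<\sqrt{12}$ at $p=4$. □
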